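# Lock-in within a Markovian Environment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Replicator Dynamics when payoffs are driven by a finite Markov chain. For any number of actions and almost every initial condition, the population converges almost surely to a single action against which every rival has a strictly negative growth rate. If every state can repeat itself, this holds for every interior initial condition. Outside knife-edge cases, convergence from almost every initial condition requires only that states have limiting frequencies. For two actions we also find the probability of each limit, a question left open by Rivas (2007). It is a Beta distribution function of the initial share, up to a uniform relative error of the order of the payoff differences.

JEL Classification Numbers: C73, D83.

Keywords: Replicator Dynamics, Markov Chains, Lock-in, Volume Expansion, Absorption Probabilities.

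## 1 Introduction

A population that imitates success can settle on the wrong action when payoffs are hit by aggregate shocks. Rivas (2007) studied learning under shocks that follow a Markov chain and obtained two main results. The first concerns probability matching under the Stochastic Best Response (see also Rivas (2013)). That rule is a linear stochastic approximation, a class for which bias expansions and Gaussian approximations are now available (Huo et al. (2022), Zhang and Xie (2026)).

His second result, Proposition 2, is the one we improve. It lists the possible limits of the Replicator Dynamics with two actions by examining the process near the corners. It does not cover more actions, and his conclusions leave open the probability of each limit.

As an illustration, think of farmers who choose among several seeds and copy neighbors with better harvests, while wet and dry years come in spells. Will the farmers ever agree on one seed? Which seeds can prevail, and with what probability?

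We prove three results.

1. With any number of actions and any irreducible chain, the population locks in on a single action from almost every initial condition. We identify exactly the actions that can be selected, including when some growth rates are zero. If every state can repeat itself, no interior initial condition is exceptional.
2. Along an *arbitrary* sequence of states, the population travels a total distance of $O(\log t)$ in $t$ periods, from almost every initial condition. As a consequence, outside knife-edge cases, lock-in occurs whenever states have limiting frequencies.
3. With two actions and small payoff differences, the probability of each limit is given by a Beta distribution. The error is relative, uniform in the initial condition, and of the best possible order.

The first two results do not require slow learning.

The closest work is of two kinds. The two-action process belongs to a family of random interval maps whose qualitative behavior is well understood (Kan (1994), Bonifant and Milnor (2008), Gharaei and Homburg (2017), Keller (2017)). That theory is one-dimensional, and it gives the exponents of the lock-in probabilities near the corners. For many actions, Benaïm and Schreiber (2019) give local criteria, and global conclusions under an accessibility hypothesis. Our additions are global convergence in every dimension without that hypothesis, and the lock-in probability on the whole interval. The main tool is volume expansion, an idea we take from Cheung and Piliouras (2020).

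Sections 2 and 3 describe the environment and the rule. Section 4 states the results, Section 5 compares them with earlier work, and Section 6 concludes. The proofs are in the Appendix.

## 2 The Model

A continuum of players chooses among actions $1,\dots,n$, with $n\ge2$, in periods $t=0,1,\dots$. The state $s_t$ belongs to a finite set $S$. Unless we say otherwise, it follows an irreducible Markov chain with transition matrix $P=(\theta_{ss'})$, stationary distribution $\mu$ and an arbitrary initial state. Action $i$ pays $\pi_{is}$ in state $s$, and its average payoff is $\bar\pi_i=\sum_s\mu_s\pi_{is}$.

Actions that pay the same in every state can be merged, so we assume there are none. We also assume
$$\delta=\max_{i,j,s}|\pi_{is}-\pi_{js}|<1,$$
which is the condition for the logarithms in Rivas's criteria to be finite. The next assumption is used only where it is mentioned.

**Assumption 1.** *$\theta_{ss}>0$ for every $s\in S$.*

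For $w\in\mathbb R^S$ write $\mu(w)=\sum_s\mu_sw_s$. Products of such vectors are taken coordinate by coordinate. Let $g$ be the unique solution of the Poisson equation $g-Pg=w-\mu(w)$ with $\mu(g)=0$. The long-run variance of $w$ is
$$\sigma^2(w)=\mu(w^2+2wPg)-\mu(w)^2=\sum_{s,s'}\mu_s\theta_{ss'}\big(g_{s'}-(Pg)_s\big)^2. \tag{1}$$
Keeping only the terms with $s'=s$ gives
$$\sigma^2(w)\ge\big(\min_s\theta_{ss}\big)\big(\mu(w^2)-\mu(w)^2\big). \tag{2}$$

Let $\Psi(w)$ be the logarithm of the spectral radius of $\operatorname{diag}(e^w)P$. This function is convex (Kingman (1961)). It is analytic because the Perron root is simple, and the usual second-order perturbation of that root gives
$$\Psi(w)=\mu(w)+\tfrac12\sigma^2(w)+O(\|w\|^3). \tag{3}$$

## 3 The Learning Rule

Let $x_t(i)$ be the share of players using action $i$. The Replicator Dynamics is $x_{t+1}=F_{s_t}(x_t)$, where
$$F_s(x)(i)=x(i)\big(1+r_{is}(x)\big),\qquad r_{is}(x)=\pi_{is}-\sum_jx(j)\pi_{js}. \tag{4}$$
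For $n=2$ this is Rivas's rule. The initial condition $x_0$ is always interior, and "almost every" refers to Lebesgue measure on the simplex. We write $e_i$ for the corner at which everybody plays $i$.

Define
$$\ell_{ij}(s)=\log(1+\pi_{js}-\pi_{is}),\qquad \lambda_{ij}=\mu(\ell_{ij}).$$
The number $\lambda_{ij}$ is the growth rate of a small group playing $j$ in a population playing $i$.

**Definition 1.** *Action $i$ is stable if $\lambda_{ij}<0$ for all $j\ne i$. The population locks in on $i$ if $x_t\to e_i$.*

If the population locks in on $i$, then $t^{-1}\log x_t(j)\to\lambda_{ij}$ by (4) and the convergence of the state frequencies. Lock-in on a stable action is therefore exponentially fast.

Since $\log(1+u)<u$ for $u\neq0$,
$$\lambda_{ij}<\bar\pi_j-\bar\pi_i\qquad\text{for } i\ne j. \tag{5}$$
Hence every action with the highest average payoff is stable. Other actions may be stable too.

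## 4 Results

### 4.1 Which Actions Are Selected

With independent states, $\sum_ix_t(i)\bar\pi_i$ is a submartingale. With correlated states it need not be. Moreover, with three or more actions, behavior near the corners does not by itself exclude endless movement in the interior or along a face. Our first result excludes it.

**Proposition 1.**

1. *For almost every $x_0$, with probability one the population locks in on a stable action.*
2. *Under Assumption 1, the same is true for every $x_0$.*
3. *If $i$ is stable, the probability of lock-in on $i$ tends to one as $x_0\to e_i$. If in addition Assumption 1 holds and $i$ is the unique best action in some state, this probability is positive for every $x_0$.*

Thus the population learns an optimal action almost surely, from almost every initial condition, if and only if no suboptimal action is stable. This criterion depends on $P$ only through $\mu$.

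The word "almost" cannot be dropped from part 1. Take $n=2$, write $z=x(2)$, and let $\pi_{2s}-\pi_{1s}$ alternate between $\delta$ and $-\delta$. The solution in $(0,1)$ of $z+\delta z(1-z)=1-z$ starts a cycle of length two. Inserting a third state, which has equal payoffs and can repeat itself, makes the chain aperiodic without restoring convergence.

The selected action can be a poor one. Take two equally frequent states and three actions with payoffs $(0.35,0.35)$, $(0.75,0)$ and $(0,0.75)$. The first action is strictly dominated by an equal mixture of the others. Yet it is stable, because $1.4\times0.65<1$.

We now sketch the proof of part 1. In log-odds coordinates, each step of the rule expands volume by a factor that is exponential in the distance the population moves. The region reachable in $t$ periods has polynomial volume, so most initial conditions move only a distance $O(\log t)$. Together with (5), this forces one action to lead in almost all periods. In those periods the process lies in a much smaller region, whose volume is polynomial in the *distance traveled*. A second use of volume expansion then shows that the total distance is finite.

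### 4.2 Arbitrary Environments

The volume argument does not use randomness. Let $L_t=\sum_{u<t}\|x_{u+1}-x_u\|_1$.

**Proposition 2.** *Fix any sequence of states.*

1. *For almost every $x_0$, we have $L_t=O(\log t)$. This order cannot be improved in general.*
2. *Suppose each state $s$ has a limiting frequency $\mu_s>0$, and the corresponding rates satisfy $\lambda_{ij}\neq0$ for all $i\ne j$. Then for almost every $x_0$ the population locks in on a stable action.*

By Fubini's theorem, part 2 applies to every stationary ergodic environment on $S$ with nonzero rates, however long its memory.

### 4.3 The Probability of Lock-in

Let $n=2$, $z_t=x_t(2)$ and $d_s=\pi_{2s}-\pi_{1s}$, so that
$$z_{t+1}=z_t+d_{s_t}z_t(1-z_t).$$
The case left open by Rivas is the one in which both actions are stable. Write
$$h_s(z)=\Pr(z_t\to1\mid z_0=z,\ s_0=s),\qquad \sigma^2=\sigma^2(d),$$
$$\mathrm{Be}_{\alpha,\beta}(z)=\frac{\int_0^zu^{\alpha-1}(1-u)^{\beta-1}\,du}{\int_0^1u^{\alpha-1}(1-u)^{\beta-1}\,du}.$$
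Scaling the payoffs is the same as changing the speed of learning, so a small $\delta$ means slow learning.

**Proposition 3.** *Fix $P$ and $\kappa>0$. There are $\delta_0,C>0$, depending only on $P$ and $\kappa$, with the following property. Suppose both actions are stable, $\delta\le\delta_0$ and $\sigma^2\ge\kappa\delta^2$. Then the equations*
$$\Psi\big(\alpha\log(1+d)\big)=0,\qquad\Psi\big(\beta\log(1-d)\big)=0$$
*have unique positive solutions, and*
$$\alpha=\frac{2|\lambda_{12}|}{\sigma^2}\big(1+O(\delta)\big),\qquad\beta=\frac{2|\lambda_{21}|}{\sigma^2}\big(1+O(\delta)\big). \tag{6}$$
*For every $z\in(0,1)$ and $s\in S$, the process converges almost surely to $0$ or $1$, and*
$$\left|\frac{h_s(z)}{\mathrm{Be}_{\alpha,\beta}(z)}-1\right|\le C\delta,\qquad\left|\frac{1-h_s(z)}{1-\mathrm{Be}_{\alpha,\beta}(z)}-1\right|\le C\delta. \tag{7}$$
*Under Assumption 1 the condition on $\sigma^2$ can be omitted, and the constants depend only on $P$.*

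Since the error is relative, (7) remains accurate for an action that starts arbitrarily rare or is only barely stable.

The order $\delta$ is sharp. If states are independent and $d=\pm\delta$ with equal probabilities, then $\alpha=\beta=1$ and $(z_t)_{t\ge1}$ is a martingale. Hence $h_s(z)/\mathrm{Be}_{1,1}(z)=1+d_s(1-z)$.

Correlation does not affect which actions are stable, but it strongly affects which one wins. Consider two states that switch with probability $\theta\in(0,1)$, so that $\sigma^2=\frac{1-\theta}{\theta}\big(\mu(d^2)-\mu(d)^2\big)$. Let $\delta\to0$ with $2\mu(d)/\mu(d^2)=\xi\in(-1,1)$ fixed. Then
$$h_s(z)\to\mathrm{Be}_{\alpha,\beta}(z)\quad\text{with}\quad\alpha=\frac{\theta(1-\xi)}{1-\theta},\quad\beta=\frac{\theta(1+\xi)}{1-\theta}.$$
As $\theta\to0$ this limit tends to $(1+\xi)/2$, so initial shares become irrelevant. As $\theta\to1$ it tends to a step at $z=(1-\xi)/2$, so initial shares decide the outcome.

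The proof builds a submartingale and a supermartingale, each close to $\mathrm{Be}_{\alpha,\beta}(z_t)$. They are corrected to match the linearized dynamics exactly at both corners, which is what yields a relative error.

## 5 Discussion

### 5.1 Relating Our Results to Rivas (2007)

The two sums in Rivas's Proposition 2, which builds on Ellison and Fudenberg (1995), are $\lambda_{12}$ and $\lambda_{21}$. His first case, in which both are positive, is empty by (5).

His fourth case asserts that both limits have positive probability when neither sum is positive. It needs two qualifications. First, if $\lambda_{12}=0$, then action 1 is not stable and is selected with probability zero. Second, some restriction on the chain is needed, as the example in Section 4.1 shows. If both sums are negative, Assumption 1 holds and neither action is weakly dominant, Proposition 1 confirms his conclusion.

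Rivas also shows that the rule of Börgers et al. (2004) aggregates to (4) with rescaled payoffs. For a fixed scale factor, our results apply to it whenever the rescaled differences are below one.

### 5.2 Interval Maps: Bonifant and Milnor (2008) and Keller (2017)

The maps $z\mapsto z+dz(1-z)$ are those of Kan (1994). Bonifant and Milnor use their negative Schwarzian derivative to show that a random threshold separates the two basins. Keller identifies zeros of a pressure function, here $\alpha$ and $\beta$, as the exponents of the basin measures near the boundary on a logarithmic scale. These exponents are therefore not ours.

The Beta shape can be guessed from a diffusion approximation in the manner of Kimura (1962). What Proposition 3 adds is a proof for the discrete, correlated process, with a sharp relative error that is uniform in $z$ and up to the loss of stability. The proof combines the comparison functions of Norman (1968) with perturbed test functions (Kushner (1984)).

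### 5.3 Many Actions: Benaïm and Schreiber (2019) and Cheung and Piliouras (2020)

The local statement in Proposition 1(3) is a special case of Theorem 4.2 of Benaïm and Schreiber and is included for completeness. Their Corollary 4.2 yields almost sure extinction when the uninvadable faces are assumed to be accessible. Our proof of Proposition 1(2) establishes such accessibility, and Proposition 1(1) holds even when it fails.

Mertikopoulos and Viossat (2016) study imitation with white-noise shocks in continuous time. Kroumi (2026) treats local critical cases for two types with independent fitnesses, under the ratio form of the replicator equation. The survival of actions dominated by mixtures under discrete-time selection goes back to Dekel and Scotchmer (1992).

Cheung and Piliouras compare exponential volume growth with a polynomial reachable volume. They use it to show that multiplicative weights in zero-sum games approach pure profiles from a dense set of initial conditions. We tie the Jacobian of (4) to the distance traveled and apply the comparison twice, which gives convergence.

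## 6 Conclusions

From almost every initial condition, the Replicator Dynamics in a finite irreducible Markovian environment selects a single stable action. The stationary distribution determines the candidates, and serial correlation helps determine their chances.

Two limitations remain. Our formula for those chances covers two actions and small payoff differences. Our result for non-Markovian environments excludes zero growth rates.

## Appendix

### Preliminary Lemmas

Let $B=-\log(1-\delta)$, which bounds $|\ell_{ij}|$ and $|\log(1+r_{is})|$. Let $\delta_*$ be the smallest nonzero value of $|\pi_{is}-\pi_{js}|$. Since $r_{js}=\pi_{js}-\pi_{is}+r_{is}$,
$$\big|\log(1+r_{js}(x))-\ell_{ij}(s)\big|\le\frac{|r_{is}(x)|}{1-\delta}\le\frac{1-x(i)}{1-\delta}. \tag{8}$$

When states have limiting frequencies, let $2\varepsilon$ be the smallest nonzero value of $|\lambda_{ij}|$, and define
$$\Sigma_t^{ij}=\sum_{u<t}\ell_{ij}(s_u),\qquad D_t=\sup_{k\ge0}\max_{i,j}\Big(\big|\Sigma^{ij}_{t+k}-\Sigma^{ij}_t-k\lambda_{ij}\big|-\varepsilon k\Big)\ge0.$$

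**Lemma 1.**

*(a) If states have limiting frequencies, then $D_t$ is finite and $D_t=o(t)$.*

*(b) For the Markov chain, $E[D_\tau\mathbf 1_{\tau<\infty}]$ is bounded uniformly over stopping times $\tau$ and initial states.*

*(c) For the Markov chain, if $\lambda_{ij}\ge0$ then $\Pr(\Sigma_t^{ij}\to-\infty)=0$.*

*Proof.* (a) For each $\gamma\in(0,\varepsilon)$ there is $C_\gamma$ such that $|\Sigma^{ij}_u-u\lambda_{ij}|\le\gamma u+C_\gamma$ for all $u,i,j$. Hence $D_t\le2\gamma t+2C_\gamma$.

(b) By the Poisson equation, $\Sigma_k^{ij}-k\lambda_{ij}$ is a martingale with bounded increments plus a bounded term. Azuma's inequality gives positive constants such that, for $a\ge0$,
$$\Pr(D_0>a)\le C'\sum_{k\ge1}e^{-c'(a+\varepsilon k)^2/k}\le C''e^{-2c'\varepsilon a}.$$
The strong Markov property gives the claim.

(c) Observed at the returns to the initial state, $\Sigma^{ij}$ is a random walk with integrable increments of nonnegative mean. It tends to $+\infty$ if the mean is positive. If the mean is zero, it is recurrent by the Chung-Fuchs theorem. □

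**Lemma 2.** *Let $\eta=\min\{1/2,\ \varepsilon(1-\delta)/2\}$. If $1-x_u(i)\le\eta$ for $t\le u<t+k$, then*
$$x_{t+k}(j)\le x_t(j)e^{D_t-\varepsilon k/2}\qquad\text{whenever }\lambda_{ij}<0. \tag{9}$$
*If $i$ is stable and $(1-x_t(i))e^{D_t}\le\eta$ for some $t$, then the population locks in on $i$.*

*Proof.* By (8),
$$\log x_{t+k}(j)-\log x_t(j)\le k\lambda_{ij}+D_t+\varepsilon k+\varepsilon k/2,$$
and $\lambda_{ij}\le-2\varepsilon$. This proves (9). For the second claim, sum (9) over $j\ne i$ and use induction on $k$. □

We now use the coordinates $y(j)=\log\big(x(j)/x(n)\big)$, $j<n$. They map the interior of the simplex diffeomorphically onto $\mathbb R^{n-1}$, and so preserve null sets.

**Lemma 3.** *Let $c=\delta_*/6$. For every sequence of states, every $t$, every $l\ge0$ and every Borel set $A\subset\mathbb R^{n-1}$,*
$$\operatorname{vol}\{y_0:\ L_t\ge l,\ y_t\in A\}\le e^{-cl}\operatorname{vol}(A).$$

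*Proof.* Fix a state $s$. Write $r_j=r_{js}(x)$ and $V=\sum_jx(j)r_j^2\le1$.

First, $F_s$ is injective. If $x'=F_s(x)$ and $a=\sum_jx(j)\pi_{js}$, then $x(j)=x'(j)/(1+\pi_{js}-a)$. The sum of these fractions equals one and is strictly increasing in $a$ on $[\min_j\pi_{js},\max_j\pi_{js}]$. So $x'$ determines $a$, and hence $x$.

In the new coordinates the map is
$$y'(j)=y(j)+\log(1+r_j)-\log(1+r_n),$$
and $\partial r_j/\partial y(k)=-x(k)r_k$. Its derivative is therefore the identity plus a matrix of rank at most one. Using $\sum_{k\le n}x(k)r_k=0$, the determinant is
$$1-\sum_{k<n}x(k)r_k\Big(\frac1{1+r_k}-\frac1{1+r_n}\Big)=1+\sum_{k\le n}\frac{x(k)r_k^2}{1+r_k}\ge1+\frac V2\ge e^{V/3}.$$
On the other hand,
$$\|F_s(x)-x\|_1\le\sum_{j,k}x(j)x(k)|\pi_{js}-\pi_{ks}|\le\frac1{\delta_*}\sum_{j,k}x(j)x(k)(\pi_{js}-\pi_{ks})^2=\frac{2V}{\delta_*}.$$
Thus $y_0\mapsto y_t$ is smooth and injective, with Jacobian at least $e^{cL_t}$. The lemma follows by a change of variables. □

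**Lemma 4.** *Fix a sequence of states and points $\hat y_0,\hat y_1,\ldots\in\mathbb R^{n-1}$. Almost every $y_0$ has the following properties.*

*(a) $L_t=O(\log t)$.*

*(b) If, for some $K$, the inequality $\|y_t-\hat y_t\|_\infty\le K(1+L_t)^2$ holds on a set of periods of density one, then $L_\infty<\infty$.*

*Proof.* (a) If $\|y_0\|_\infty\le K$, then $\|y_t\|_\infty\le K+2Bt$. By Lemma 3, the points of this cube with $L_t\ge(n+1)c^{-1}\log t$ have volume $O(t^{-2})$. Apply the Borel-Cantelli lemma for each integer $K$.

(b) Fix an integer $K$. Let $A_{t,k}$ be the set of $y_0$ for which $L_t\ge k$ and the inequality holds in period $t$. Split this set according to the integer part $l$ of $L_t$. Lemma 3 gives
$$\operatorname{vol}(A_{t,k})\le\sum_{l\ge k}e^{-cl}\big(2K(2+l)^2\big)^{n-1}=:\omega_k.$$
The bound $\omega_k$ does not depend on $t$, and it tends to zero as $k\to\infty$.

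If $L_\infty=\infty$ and the inequality holds with density one, then $T^{-1}\sum_{t<T}\mathbf 1_{A_{t,k}}(y_0)\to1$ for every $k$. By Fatou's lemma, the set of such $y_0$ has volume at most $\omega_k$ for every $k$, so it is null. □

Next we define a *leader* $I_t$. Let $I_0$ be an action with the largest share. Put $I_t=I_{t-1}$ if $x_t(I_{t-1})\ge1/(2n)$, and otherwise let $I_t$ be an action with the largest share. Ties are broken by the lowest index. Thus $x_t(I_t)\ge1/(2n)$ always. A *reign* is a maximal interval of periods with the same leader. Write $L(a,b)=L_b-L_a$ and $C_0=2n/(1-\delta)$.

**Lemma 5.** *An interval $[a,b)$ meets at most $2+2nL(a,b)$ reigns, and for every $j$,*
$$\Big|\log\frac{x_b(j)}{x_a(j)}-\sum_{t=a}^{b-1}\ell_{I_tj}(s_t)\Big|\le C_0L(a,b). \tag{10}$$
*Suppose further that $I_b=i$ and $\bar\pi_{I_t}\ge\bar\pi_i$ for $a\le t<b$. Then the number $N$ of periods in $[a,b)$ with $I_t\ne i$ satisfies*
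$$2\varepsilon N\le\log(2n)+C_0L(a,b)+\sum_{t=a}^{b-1}\big(\ell_{I_ti}(s_t)-\lambda_{I_ti}\big). \tag{11}$$

*Proof.* From the start of one reign to the start of the next, the leader's share falls from at least $1/n$ to below $1/(2n)$. This gives the first claim.

Next, $|r_{I_ts_t}(x_t)|\le2n\|x_{t+1}-x_t\|_1$ by (4). So (10) follows from (8).

Finally, $\log\big(x_b(i)/x_a(i)\big)\ge-\log(2n)$. By (5), $\lambda_{I_ti}\le-2\varepsilon$ whenever $I_t\ne i$, while $\lambda_{ii}=0$. Inserting these facts in (10) with $j=i$ gives (11). □

### Proof of Proposition 1

**Part 1.** For each action $i$, put $\hat y^{\,i}_t(j)=\Sigma_t^{ij}-\Sigma_t^{in}$. These points depend on the states but not on $x_0$. By Fubini's theorem, for almost every $x_0$ the conclusions of Lemma 4 hold almost surely for all $n$ sequences $\hat y^{\,i}$. Fix such an $x_0$. Below, $K_1,K_2,K_3$ denote almost surely finite random constants.

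*Step 1: one action leads with density one.* The starting times $\tau_0<\tau_1<\cdots$ of the reigns are stopping times. By Lemma 1(b),
$$K_1=\sum_{k:\ \tau_k<\infty}\frac{D_{\tau_k}}{(k+1)^2}<\infty\quad\text{almost surely.}$$
Among the actions that lead in infinitely many periods, let $i$ have the lowest average payoff. Let $a$ be the start of a reign from which only such actions lead.

Take any $b\ge a$ with $I_b=i$ and apply (11). Reigns of $i$ contribute zero to the sum there, since $\ell_{ii}=0$. Any other reign, starting at $\tau_k$, contributes at most $D_{\tau_k}$ plus $\varepsilon$ times its length. The indices involved satisfy $k+1\le2+2nL_b$. Hence
$$\varepsilon N\le\log(2n)+C_0L_b+K_1(2+2nL_b)^2.$$
Writing $N_b=\#\{t<b:I_t\ne i\}$, we obtain
$$N_b\le K_2(1+L_b)^2\qquad\text{whenever }I_b=i. \tag{12}$$

By Lemma 4(a), the right side is $O(\log^2b)$. Given $t$, let $b\ge t$ be the next period in which $i$ leads. Then $b-t\le N_b=O(\log^2b)$, so $b\le2t$ for large $t$. Therefore $N_t\le N_b=O(\log^2t)$, and $i$ leads with density one.

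*Step 2: the total distance is finite.* By (10), for every $j$,
$$\big|\log x_b(j)-\log x_0(j)-\Sigma_b^{ij}\big|\le C_0L_b+2BN_b. \tag{13}$$
With (12), this gives $\|y_b-\hat y_b^{\,i}\|_\infty\le K_3(1+L_b)^2$ whenever $I_b=i$. Lemma 4(b) now implies $L_\infty<\infty$.

*Step 3: the limit is a stable corner.* Since $L_\infty<\infty$, the sequence $x_t$ converges. Every state occurs infinitely often, so the limit is fixed by every $F_s$. The actions in its support therefore pay the same in every state, and so the limit is a corner. It is $e_i$, because $x_t(i)\ge1/(2n)$ infinitely often.

By (12), the right side of (13) is bounded. Hence $\Sigma^{ij}_t\to-\infty$ for all $j\ne i$. By Lemma 1(c), $i$ is almost surely stable.

**Part 3.** By Lemma 2, the probability of lock-in on a stable action $i$ is at least $\Pr\big((1-x_0(i))e^{D_0}\le\eta\big)$. This tends to one as $x_0\to e_i$.

Now observe that $F_s$ preserves supports. It leaves $x(j)/x(k)$ unchanged if $\pi_{js}=\pi_{ks}$, and it multiplies this ratio by at most $1-\delta_*/2$ if $\pi_{js}<\pi_{ks}$. This proves the following.

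**Fact 1.** *From any point with support $A$, the iterates of $F_s$ converge to a point with support $\arg\max_{j\in A}\pi_{js}$.*

Under Assumption 1 the chain can, with positive probability, travel to any state and stay there for any given time. If $i$ is the unique best action in that state, this brings $x_t$ arbitrarily close to $e_i$. The second claim follows by the Markov property.

**Part 2.** For interior $x$, let $p(x,s)$ be the probability of lock-in on some stable action starting from $(x,s)$. Call a point of the closed simplex *good* if it has a neighborhood on whose interior points $p(\cdot,s)$ is bounded away from zero for all $s$.

It suffices to show that every point is good. Compactness then gives $\inf p>0$. By Lévy's zero-one law, $p(x_t,s_t)$ converges almost surely to the indicator of lock-in on a stable action, so that indicator equals one.

**Lemma 6.** *Suppose Assumption 1 holds. Let $x$ have support $A$ and let $s^*\in S$. If $e_k$ is good for every $k\in\arg\max_{j\in A}\pi_{js^*}$, then $x$ is good.*

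*Proof.* Fix an initial state $s$. Let $\mathcal R$ be the closure of the set of pairs (point, state) that can be reached from $(x,s)$ with positive probability. By continuity, anything reachable from an element of $\mathcal R$ lies in $\mathcal R$.

Traveling to $s^*$ and applying Fact 1, we find in $\mathcal R$ a point with support $\arg\max_{j\in A}\pi_{js^*}$. Repeat the argument from that point with each of the other states in turn. The actions in the final support pay the same in every state, so the final point is one of the good corners $e_k$.

Hence some finite path of positive probability takes $x$ into an open neighborhood of $e_k$ on whose interior points $p$ is bounded below. By continuity, the same path does this for all points near $x$, and it keeps interior points interior. Since there are finitely many initial states, $x$ is good. □

By Lemma 6 it remains to show that all corners are good. Stable corners are good by part 3. We proceed by downward induction on average payoffs. Let $i$ be an action that is not stable, and suppose that all corners with strictly higher average payoff are good. Put
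$$J=\{j\ne i:\lambda_{ij}\ge0\}\neq\emptyset,\qquad J'=\{j:\lambda_{ij}<0\}.$$
By (5), $\bar\pi_j>\bar\pi_i$ for $j\in J$, so the corners $e_j$ with $j\in J$ are good.

*Step 1: the process leaves a neighborhood of $e_i$.* Let $j\in J$. Either $\lambda_{ij}>0$, or $\lambda_{ij}=0$ and $\sigma^2(\ell_{ij})>0$ by (2). In both cases (3) shows that $\Psi(a\ell_{ij})>0$ for small $a>0$. By convexity, $\rho_j=\exp\Psi(\ell_{ij})>1$.

Let $u^j$ be a positive vector with $\operatorname{diag}(e^{\ell_{ij}})Pu^j=\rho_ju^j$. Choose $\eta'\in(0,\eta]$ with $\eta'/(1-\delta)\le\frac12\log\rho_j$ for all $j\in J$. Let $\tau$ be the first period in which $1-x_t(i)>\eta'$.

By (8), the bounded process $W_t=x_t(j)u^j_{s_t}$ satisfies
$$E[W_{t+1}\mid s_0,\dots,s_t]\ge\sqrt{\rho_j}\,W_t\qquad\text{on }\{t<\tau\}.$$
Summing the expected increments gives $E\sum_{t<\tau}x_t(j)<\infty$ for $j\in J$. On $\{\tau=\infty\}$, the shares of the actions in $J'$ are also summable, by (9).

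So, almost surely on this event, $\sum_t(1-x_t(i))<\infty$. Then (8) gives $\Sigma_t^{ij}=\log x_t(j)+O(1)\to-\infty$ for $j\in J$. By Lemma 1(c), $\tau<\infty$ almost surely.

*Step 2: it leaves near good points.* Let $\Gamma$ be the compact set of points supported in $J\cup\{i\}$ with $x(i)\le1-\eta'$. Each of them has some $j\in J$ in its support. Since $\bar\pi_j>\bar\pi_i$, there is a state $s^*$ with $\pi_{js^*}>\pi_{is^*}$. The best actions of the support in that state all lie in $J$, so the point is good by Lemma 6.

By compactness, there are an open set $U\supset\Gamma$ and $p_0>0$ such that $p\ge p_0$ at the interior points of the simplex in $U$. Again by compactness, there is $\gamma>0$ such that $U$ contains every $x$ with $x(i)\le1-\eta'$ and $\sum_{j\in J'}x(j)\le\gamma$.

By (9),
$$\sum_{j\in J'}x_\tau(j)\le(1-x_0(i))e^{D_0}.$$
If $x_0$ is close enough to $e_i$, the right side is at most $\gamma$ with probability at least $1/2$, for every initial state. The strong Markov property gives $p(x_0,s)\ge p_0/2$. So $e_i$ is good, and the induction is complete. □

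### Proof of Proposition 2

**Part 1.** The bound is Lemma 4(a). For sharpness, take two actions, and let the payoff difference equal $(-1)^k\delta$ during a $k$-th block of $R^k$ periods, where $R$ is an integer.

In each period, the log-odds move toward the better action by an amount between $\log(1+\delta)$ and $B$. After block $k$ they therefore favor that action by at least
$$R^k\Big(\log(1+\delta)-\frac{B}{R-1}\Big)-|y_0|.$$
For large $R$ this tends to infinity. Every late block then moves the population almost from one corner to the other, so $\liminf L_t/\log t>0$ for every $x_0$.

**Part 2.** Fix $x_0$ with $L_t=O(\log t)$, and an integer $R\ge2$ with $2\varepsilon(R-1)>B$. Consider the consecutive windows $[T,R^nT)$, where $T=R^{nk}$ and $k=0,1,\dots$.

The distance traveled in the first $k$ windows is $O(k)$. So there are infinitely many windows in which the distance is below some fixed constant. We let $T\to\infty$ along these windows. By Lemma 5, each of them meets a bounded number of reigns.

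Split such a window as follows. Among its leaders, choose one with the lowest average payoff, and cut the window just after the last period in which that action leads. Repeat on the remainder. No action is chosen twice, so we get at most $n$ intervals. One of them, say $[a,b)$, has $b\ge Ra$. Let $i=I_{b-1}$ be the action chosen for it.

Every sum of $\ell_{jk}(s_t)-\lambda_{jk}$ over a subinterval of the window is $o(T)$, uniformly. Applying (11) to $[a,b-1)$ shows that $i$ leads in all but $o(T)$ periods of $[a,b)$. Then (10) gives
$$\log x_b(j)=\log x_a(j)+(b-a)\lambda_{ij}+o(T)\qquad\text{for all }j. \tag{14}$$

Note that $\log x_a(j)\ge\log x_0(j)-Ba$. If $\lambda_{ij}>0$, the right side of (14) is at least $\big(2\varepsilon(R-1)-B\big)a+o(T)$. This is positive for large $T$, which is impossible. Since no rate $\lambda_{ij}$ with $j\ne i$ is zero, $i$ is stable when $T$ is large.

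As $b-a\ge b/2$, equation (14) now gives $\log x_b(j)\le-\varepsilon b+o(b)$ for $j\ne i$. By Lemma 1(a), $D_b=o(b)$. Hence $(1-x_b(i))e^{D_b}\le\eta$ in a sufficiently late window, and Lemma 2 completes the proof. □

### Proof of Proposition 3

All constants depend only on $P$ and $\kappa$, and $\delta$ is taken sufficiently small. Write $\bar d=\mu(d)$, $v=\mu(d^2)$ and $f_s(z)=z+d_sz(1-z)$.

*Step 1: the exponents.* We have
$$\lambda_{12}=\bar d-\tfrac v2+O(\delta^3),\qquad\lambda_{21}=-\bar d-\tfrac v2+O(\delta^3).$$
Both are negative, so $|\lambda_{12}|+|\lambda_{21}|\le2\delta^2$ and $\bar d=O(\delta^2)$. Under Assumption 1, (2) then gives $\sigma^2\ge\frac12(\min_s\theta_{ss})(\min_s\mu_s)\delta^2$. This reduces the last sentence of the proposition to the rest.

By (3), for $0<a\le5/\kappa$,
$$a^{-1}\Psi\big(a\log(1+d)\big)=\lambda_{12}+\tfrac a2\big(\sigma^2+O(\delta^3)\big).$$
This is negative near $a=0$ and positive at $a=5/\kappa$. So a zero $\alpha\in(0,5/\kappa)$ exists. It is the only positive zero by convexity, and it satisfies (6). The same argument applies to $\beta$. In particular,
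$$\tfrac12\sigma^2\alpha=-\bar d+\tfrac v2+O(\delta^3),\qquad\tfrac12\sigma^2\beta=\bar d+\tfrac v2+O(\delta^3). \tag{15}$$

*Step 2: test functions.* For a parameter $k\in[-1,1]$, define
$$\phi(z)=z^\alpha(1-z)^\beta e^{kz},\qquad\Phi(z)=\int_0^z\frac{\phi(u)}{u(1-u)}\,du,\qquad q(z)=\alpha(1-z)-\beta z+kz(1-z).$$
Then $\phi'=q\Phi'$. We look for functions of the form
$$G_s(z)=\Phi(z)+\phi(z)w_s(z),$$
where each $w_s$ is a polynomial. They are continuous on $[0,1]$, with $G_s(0)=0$ and $G_s(1)=\Phi(1)$.

Direct substitution gives
$$\sum_{s'}\theta_{ss'}G_{s'}(f_s(z))-G_s(z)=\phi(z)R_s(z), \tag{16}$$
where
$$R_s(z)=\mathcal A(z,d_s)+\mathcal B(z,d_s)\,(Pw)_s(f_s(z))-w_s(z),$$
$$\mathcal B(z,a)=\big(1+a(1-z)\big)^\alpha(1-az)^\beta e^{kaz(1-z)},\qquad\mathcal A(z,a)=\int_0^a\frac{\mathcal B(z,u)\,du}{(1+u(1-z))(1-uz)}.$$

The functions $\mathcal A$ and $\mathcal B$ are smooth in $(z,a,\alpha,\beta,k)$ on the compact set $[0,1]\times[-\frac12,\frac12]\times[0,5/\kappa]^2\times[-1,1]$. In this step and the next, every $O(\cdot)$ bounds both a function and its $z$-derivative on $[0,1]$, uniformly in $k$. Taylor's formula gives
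$$\mathcal B(z,a)=1+aq(z)+O(a^2),\qquad\mathcal A(z,a)=a+\tfrac{a^2}2\big(q(z)-1+2z\big)+O(|a|^3).$$

Let $g=O(\delta)$ solve the Poisson equation for $d$, and put
$$H_s(z)=\tfrac12d_s^2\big(q(z)-1+2z\big)+q(z)\,d_s(Pg)_s.$$
Let $\tilde g(z)$ solve the Poisson equation for $H(z)$. It is a polynomial in $z$ of degree at most two, with coefficients $O(\delta^2)$.

Choose $w=g+\tilde g$. Since $d+Pg-g=\bar d$ and $H+P\tilde g-\tilde g=\mu(H)$, we obtain
$$\begin{aligned}R_s(z)&=\bar d+\mu(H(z))+O(\delta^3)\\&=\bar d+\tfrac12\sigma^2q(z)-\tfrac v2(1-2z)+O(\delta^3)\\&=\tfrac12k\sigma^2z(1-z)+O(\delta^3).\end{aligned} \tag{17}$$
The second line uses (1) and the third uses (15).

*Step 3: removing the error at the corners.* Let $M=\operatorname{diag}\big((1+d)^\alpha\big)P$. By the definition of $\alpha$, there is a positive row vector $\nu$ with $\nu M=\nu$. At $z=0$, the definition of $R$ gives
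$$\alpha R(0)=(M-\mathrm{Id})\big(\mathbf 1+\alpha w(0)\big),$$
so $\nu R(0)=0$.

The matrix $\mathrm{Id}-P+\mathbf 1\mu$ is invertible and $M=P+O(\delta)$. Hence
$$b^0=(\mathrm{Id}-M+\mathbf 1\mu)^{-1}R(0)$$
is well defined, and $b^0=O(\delta^3)$ by (17). Multiplying $(\mathrm{Id}-M+\mathbf 1\mu)b^0=R(0)$ by $\nu$ gives $\mu(b^0)=0$. Thus $(\mathrm{Id}-M)b^0=R(0)$.

At $z=1$, with $M'=\operatorname{diag}\big((1-d)^\beta\big)P$, we have
$$-\beta R(1)=(M'-\mathrm{Id})\big(\mathbf 1-\beta w(1)\big).$$
The same argument yields $b^1=O(\delta^3)$ with $(\mathrm{Id}-M')b^1=R(1)$.

Replace $w(z)$ by $w(z)+(1-z)b^0+zb^1$. Estimate (17) still holds, and now $R(0)=R(1)=0$. The remainder in (17) therefore vanishes at both ends and has derivative $O(\delta^3)$. Consequently, for a constant $C_1>0$ independent of $k$,
$$\big|R_s(z)-\tfrac12k\sigma^2z(1-z)\big|\le C_1\delta^3z(1-z). \tag{18}$$

*Step 4: comparison.* Take $k=\pm4C_1\delta/\kappa$, which lies in $[-1,1]$ for small $\delta$, and mark the resulting functions with $\pm$. By (18),
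$$\pm R^\pm_s(z)\ge C_1\delta^3z(1-z).$$
By (16), $G^+_{s_t}(z_t)$ is a bounded submartingale and $G^-_{s_t}(z_t)$ is a bounded supermartingale.

Summing the expected increments of the first shows that $\sum_t\phi^+(z_t)z_t(1-z_t)<\infty$ almost surely. Hence $z_t(1-z_t)\to0$. Since also $|z_{t+1}-z_t|\le z_t(1-z_t)$, the process converges to $0$ or $1$. Bounded convergence now gives
$$\frac{G_s^+(z)}{\Phi^+(1)}\le h_s(z)\le\frac{G_s^-(z)}{\Phi^-(1)}. \tag{19}$$

For either sign, $q$ is uniformly bounded, $\phi'=q\Phi'$, and $\phi(0)=\phi(1)=0$. Integrating from each end gives
$$\phi(z)\le C_2\min\{\Phi(z),\ \Phi(1)-\Phi(z)\}.$$
Since $w=O(\delta)$, it follows that, uniformly in $z$,
$$G_s(z)=\Phi(z)\big(1+O(\delta)\big),\qquad\Phi(1)-G_s(z)=\big(\Phi(1)-\Phi(z)\big)\big(1+O(\delta)\big).$$

Finally, $e^{ku}=1+O(\delta)$ on $[0,1]$. So $\Phi(z)/\Phi(1)$ and $1-\Phi(z)/\Phi(1)$ equal $\mathrm{Be}_{\alpha,\beta}(z)$ and $1-\mathrm{Be}_{\alpha,\beta}(z)$, respectively, up to factors $1+O(\delta)$. Substituting in (19) proves both inequalities in (7). □
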